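# On the Limits of Exact Analysis of Systematic Random Linear Streaming Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error probability of large-field *non-systematic* random linear streaming codes (NRLSCs) with memory $\alpha$ and delay $\Delta$ has an exact formula whose matrices have dimension linear in $\alpha$. Huang et al. extended this formula to hidden Markov erasure channels. For *systematic* codes (SRLSCs), they left open a finite-memory formula and an exact criterion for when SRLSCs beat NRLSCs. We prove lower bounds for both problems, for large fields and finite delay.

(i) In the memoryless symbol erasure channel with an arbitrary law of the received subset, the SRLSC error probability is a rational function of that law. Its denominator has degree $\Omega(2^\alpha/\sqrt\alpha)$, so every matrix formula for it has exponential size. With one source symbol and one parity symbol per slot and $\alpha$ prime, the degree is exactly $2^\alpha-1$, against at most $\alpha$ for NRLSCs.

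(ii) In packet erasure channels at rate $1/2$, SRLSCs are never worse than NRLSCs if $\Delta\le\alpha+1$. At $\Delta=\alpha+2$, deciding whether they are worse on a given hidden Markov channel is PSPACE-complete. The same construction gives an unconditional exponential bound on formula size for one family of packet erasure channels with a fixed number of states.

The i.i.d. and two-state packet erasure channels are not covered by these lower bounds.

## I. Introduction

Real-time services need lost packets to be repaired before a deadline, often with no time for retransmission. Random linear streaming codes (RLSCs) do this by sending generic combinations of the last $\alpha+1$ source packets. Their error probability on stochastic channels can often be computed exactly, which makes them a useful benchmark.

The exact analyses rest on the information debt of Martinian [3], a single counter that determines decodability. Su et al. [2] used it to solve NRLSCs in i.i.d. symbol erasure channels (SECs). Huang et al. [1] extended the solution to the Gilbert–Elliott SEC (G-ESEC) and to any number of hidden states. Exact erasure probabilities are also known for individual convolutional codes [4] and for block codes used in streaming [5].

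Less is known for SRLSCs, which send the source symbols uncoded. The formula in [1, Theorem 2] needs infinite memory, rate $1/2$ and an i.i.d. packet erasure channel (PEC). For finite memory, [1] judges a closed form to be out of reach but proves no obstruction. It also exhibits a pattern on which SRLSCs lose more packets than NRLSCs, and poses the boundary between the two codes as an open question. Its simulations suggest that the boundary lies near $\Delta=\alpha$.

We show that the general NRLSC formulas have no counterpart of comparable size for SRLSCs. Hardness is known for other questions about hidden Markov models, such as sequential testing [6], but we know of no earlier lower bound for the analysis of RLSCs. Our contributions are the following.

- **Symbol erasures (Theorem 1).** For every rate below one and every finite delay, a matrix formula for the SRLSC error probability in the general memoryless SEC has size $\Omega(2^\alpha/\sqrt\alpha)$. With one source and one parity symbol per slot and $\alpha$ prime, the denominator has degree exactly $2^\alpha-1$. The proof has two parts.
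  1. We prove that certain determinants attached to the decoder are irreducible. Here we adapt the Bethe ansatz for the totally asymmetric exclusion process [7] and Prolhac's Riemann surface for its roots [8].
  2. We prove that these determinants do not cancel against the numerator.
- **Comparing the two codes (Theorem 2).** In PECs at rate $1/2$ with $\Delta\le\alpha+1$, SRLSCs decode every packet that NRLSCs decode. At $\Delta=\alpha+2$, the exact comparison is PSPACE-complete when $\alpha$ and a hidden Markov channel are the input.
- **A fixed number of states (Theorem 3).** For one six-parameter family of hidden Markov PECs, at rate $1/2$ and $\Delta=\alpha+2$, formula size grows exponentially along an arithmetic progression of $\alpha$.

Section II gives the model. Sections III and IV treat the SEC and the PEC. Section V works out small cases, and Section VI concludes. The longer proofs are in the appendices.

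*Notations:* $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$. The identity matrix is $\mathbf I$, the all-ones column is $\vec{\mathbf 1}$, and $\delta_x$ is the unit row vector of state $x$. In a binary word, $0^j$ and $1^j$ are runs of length $j$.

## II. System Model and Definitions

**Encoder:** In slot $t\ge1$, a packet $\mathbf s(t)$ of $K$ source symbols arrives. The encoder sends $N>K$ linear combinations of the symbols of $\mathbf s(t-\alpha),\dots,\mathbf s(t)$, where $\alpha\ge1$. In an NRLSC all coefficients are nonzero. In an SRLSC the first $K$ outputs equal $\mathbf s(t)$, and all coefficients of the $N-K$ *parities* are nonzero.

**Large fields:** As in [1], [2], we assume the generalized MDS condition (GMDS). It says that a square submatrix of the cumulative generator matrix is invertible whenever its nonzero entries contain a perfect matching. For SRLSCs it is imposed on the parity rows.

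**Channels:** An SEC delivers a random subset $\mathcal C_t\subseteq[N]$ of the outputs. In the *memoryless SEC* these subsets are i.i.d., and the parameters are the probabilities of the proper subsets of $[N]$. The G-ESEC has one such law for each of two hidden states.

A PEC erases all outputs of a slot (written 1) or none (written 0). In a *hidden Markov PEC*, the erasure probability depends on the state of a finite irreducible aperiodic Markov chain.

**Decodability:** The packet $\mathbf s(t)$ is *lost* if it is not determined by the symbols received up to slot $t+\Delta$, where $0\le\Delta<\infty$. The long-run expected fractions of lost packets are $p_e^{ns}$ and $p_e^{sys}$.

For NRLSCs, define the information debt by $J(0)=0$ and
$$\hat J(t)=\big(J(t-1)+K-|\mathcal C_t|\big)^+,\qquad J(t)=\min\{\hat J(t),\alpha K\}.$$
Slot $t$ *overflows* if $\hat J(t)>\alpha K$.

**Proposition 1** ([2, Proposition 3], restated in [1]). *An NRLSC decodes $\mathbf s(t)$ in time if and only if the first $\tau\ge t$ with $J(\tau)=0$ satisfies $\tau\le t+\Delta$ and no slot in $[t+\alpha,\tau]$ overflows.*

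**Closed forms:** We make precise the type of expression derived in [1], [2].

**Definition 1.** Let $F/G$ be a rational function of the channel parameters, in lowest terms. Its *pole degree* is the total degree of $G$. Its *degree* is $\max\{\deg F,\deg G\}$.

**Definition 2.** A *matrix formula* is built by sums, products and inverses from matrices whose entries are affine in the parameters. Its *size* is the sum, over all occurrences of nonconstant matrices, of the smaller of their two dimensions. A $j$-th power counts as $j$ occurrences.

For example, [1, Theorem 1] is a matrix formula of size $O((\Delta+1)\alpha K)$.

**Lemma 1.** *The size of a matrix formula for a scalar function is at least the degree of that function.*

*Proof:* Restrict the parameters to a generic line, which preserves the degree. The McMillan degree of a rational matrix in one variable is subadditive under sums and products, and invariant under inversion. It equals $\operatorname{rank}M_1$ for $M_0+zM_1$, and it equals the degree for a scalar [9]. The claim follows by induction on the formula. ∎

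## III. The Analysis of Systematic RLSCs in the Memoryless SEC

### A. Preliminaries

We describe the SRLSC decoder by a first-in first-out queue. Each slot $t$ has three steps:

1. The erased symbols of $\mathbf s(t)$ join the queue.
2. Each received parity *serves* (removes) the oldest waiting symbol, if there is one.
3. Symbols of $\mathbf s(t-\alpha)$ that are still waiting are *dropped*.

The slot is *clear* if the queue is empty after step 2.

**Proposition 2.** *Under GMDS, an erased symbol of $\mathbf s(t)$ is determined by slot $T\ge t$ if and only if the first clear slot $\tau\ge t$ satisfies $\tau\le T$ and nothing is dropped in $[t+\alpha,\tau]$.*

A PEC version is stated, without a detailed proof, in [1, Proposition 4]. The queue performs Glover's greedy matching [10]. Appendix A gives a full proof.

In a memoryless SEC, the ages of the waiting symbols at the end of a slot form a finite Markov chain. Let $\pi$ be its stationary law. Let $\varphi(x)$ be the probability that the next packet is lost, given state $x$. By Proposition 2, $\varphi$ is polynomial in the parameters, and
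$$p_e^{sys}=\pi\varphi. \tag{1}$$

Let $W$ be the determinant of the balance equations, with one equation replaced by the normalization. By Cramer's rule, the denominator of (1) divides $W$. Two facts follow.

- **(F1)** The pole degree is at most the number of states minus one.
- **(F2)** $W$ is nonzero at every channel whose stationary law is unique. Hence restricting the parameters to an affine subspace through such a channel cannot increase the pole degree.

### B. Characterization of the Pole Degree of $p_e^{sys}$

Take $K=1$ and $N=2$. Each slot carries one of four letters.

| Letter | Source symbol | Parity | Probability |
|---|---|---|---|
| $\mathsf A$ | received | erased | $a$ |
| $\mathsf B$ | erased | received | $b$ |
| $\mathsf U$ | erased | erased | $u$ |
| $\mathsf V$ | received | received | $1-a-b-u$ |

The states are the $2^\alpha$ subsets of $[0,\alpha-1]$. *Level* $k$ consists of the states $x=(x_1<\dots<x_k)$. Write $x'=(x_1,\dots,x_{k-1})$, and let $x+1$ denote adding one to each coordinate.

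The letters $\mathsf A$ and $\mathsf B$ act within level $k$ through the matrix $T_k$ given by
$$(T_kf)(x)=a\,f(x+1)+b\,f(0,x'+1). \tag{2}$$
The first term is omitted if $x_k=\alpha-1$, because the oldest symbol is then dropped. Put
$$\chi_k(a,b)=\det(\mathbf I-T_k),\qquad \mathcal K=\{1\}\cup\{k\in[2,\alpha]:\gcd(k-1,\alpha)=1\}.$$

**Lemma 2.** *For $k\in\mathcal K$, the polynomial $\chi_k$ is irreducible over $\mathbb C$ and has degree $\binom\alpha k$.*

The proof is in Appendix B. A determinant of large degree does not by itself give a lower bound, since it could cancel in (1). The next lemma, proved in Appendix C, rules this out.

**Lemma 3.** *Write $p_e^{sys}=F/G$ in lowest terms in the variables $(u,a,b)$. For each $d\in[\alpha]$ there are infinitely many points $(a,b)$ at which*
$$G(0,a,b)=0,\qquad\chi_d=0,\qquad\chi_1\cdots\chi_{d-1}\ne0.$$

**Theorem 1.** *Assume GMDS. For all $1\le K<N$, $\alpha\ge1$ and finite $\Delta\ge0$, the pole degree of $p_e^{sys}$ in the memoryless SEC, and in the G-ESEC, is at least*
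$$\sum_{k\in\mathcal K}\binom\alpha k=\Omega\big(2^\alpha/\sqrt\alpha\big). \tag{3}$$
*Every matrix formula for it has at least this size.*

*For $K=1$, $N=2$ and $\alpha$ prime, the pole degree in the memoryless SEC is exactly $2^\alpha-1$, while that of $p_e^{ns}$ is at most $\alpha$.*

*Proof:* First let $K=1$ and $N=2$. The polynomial $G(0,a,b)$ is not identically zero, since $W\neq0$ when $u=0$, $a,b\ge0$ and $a+b<1$.

By Lemmas 2 and 3 and Bézout's theorem, every $\chi_k$ with $k\in\mathcal K$ divides $G(0,a,b)$. By the last condition in Lemma 3, no two of them are proportional. Their product therefore divides $G(0,a,b)$, which gives the sum in (3).

For $\alpha\ge3$, one of $(\alpha-1)/2$, $\alpha/2-1$ and $\alpha/2-2$ is a positive integer coprime to $\alpha$. So $\mathcal K$ contains an index within distance one of $\alpha/2$, which gives the growth rate.

For prime $\alpha$ we have $\mathcal K=[\alpha]$. The sum is then $2^\alpha-1$, which matches the upper bound (F1). For NRLSCs, apply (F1) to the debt chain, which has $\alpha+1$ states.

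For general $K$ and $N$, restrict to channels that always deliver source symbols $2,\dots,K$ and always erase every parity but the first. The queue is then the four-letter queue, and (F2) applies. For the G-ESEC, restrict also to equal laws in the two states, and apply (F2) to the joint chain of channel state and queue. Lemma 1 gives the bound on size. ∎

**Remark 1.** The NRLSC formulas of [1], [2] hold for every law of $\mathcal C_t$. Theorem 1 concerns formulas with that same scope. The pole degree can be smaller on special subfamilies, as Section V shows. We claim no lower bound on the subfamily $a=b$, which contains the i.i.d. PEC.

## IV. The Analysis of Systematic RLSCs in Hidden Markov PECs

In this section $K$ is fixed and $N=2K$. The symbols of a packet move through the queue together, so we count the queue in packets.

### A. Two Families of Erasure Patterns

Let $\Delta=\alpha+2$. Each pattern below starts with an empty queue and zero debt, and ends in the same condition. Losses therefore add when patterns are concatenated.

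The first pattern extends [1, Example 1], which is the case $\alpha=3$.

**Example 1.** Let $\alpha\ge2$ and consider $1^\alpha0^{\alpha-1}100$. The debt never overflows and first vanishes in slot $2\alpha+2$, so the NRLSC loses $\alpha-1$ packets. The SRLSC drops packet $\alpha$ in slot $2\alpha$ and first clears in slot $2\alpha+1$. It loses packets $1,\dots,\alpha$, one more than the NRLSC.

The second family uses the queue to compare bits sent $\alpha$ slots apart. Let $D\ge5$ be odd and $\alpha=2D$. Put $\langle1\rangle=10$ and $\langle0\rangle=01$. For a word $\beta\in\{0,1\}^n$ ending in at least $D$ zeros, define
$$e(\beta)=1^D\,\langle\beta_1\rangle\cdots\langle\beta_n\rangle\,0^D .$$
Call $\beta$ *clean* if there is no $j$ with $\beta_j=\beta_{j+D}=1$.

**Lemma 4.** *On $e(\beta)$ the NRLSC loses $2n-3$ packets. The SRLSC loses $n+(D-3)/2$ packets if $\beta$ is clean, and one fewer otherwise.*

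*Proof:* The debt is at most $(D+1)K\le\alpha K$ and first vanishes in slot $2n+2D$. So the NRLSC loses exactly the packets $t\le2n-3$.

For the SRLSC, the $i$-th reception serves the $i$-th erased packet as long as nothing has been dropped. The $i$-th reception is in slot $D+2i-1+\beta_i$ if $i\le n$, and no later than slot $D+2i-1$ otherwise. Hence the first $D$ erased packets wait at most $2D$ slots.

The erasure in $\langle\beta_j\rangle$ is number $D+j$ and lies in slot $D+2j-\beta_j$. If $j+D\le n$, it would wait
$$2D-1+\beta_j+\beta_{j+D}$$
slots. If $j+D>n$, it waits at most $2D$ slots.

The first dropped packet is therefore the one in $\langle\beta_j\rangle$, for the first $j$ with $\beta_j=\beta_{j+D}=1$. Each later packet is served one reception earlier and waits at most $2D-1$ slots. So there is no second drop.

The first clear slot is $2n+2D$ if $\beta$ is clean, and $2n+2D-1$ otherwise. The erased packets that miss their deadline are those with $t\le2n-3$ and $t\le2n-4$, respectively. A dropped packet has $t\le2n-D-1\le 2n-4$, so the drop causes no further loss.

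Since $\beta$ ends in $D$ zeros and $D\ge5$ is odd, slot $2n-3$ is erased. Exactly $(D+3)/2$ of the $n+D$ erasures come after it. This gives both counts. ∎

### B. The Boundary Between SRLSCs and NRLSCs

A *ring machine* with tape length $m$ is a deterministic finite control that, in step $i$, reads a bit $\sigma_i$ and writes a bit $w_i$. It ignores the bits read in its first $m$ steps. Its accepting state is absorbing. A finite run is *valid* if $\sigma_{i+m}=w_i$ whenever both steps occur.

Set $D=6m-1$, and encode step $i$ by the six bits
$$0,\quad1-\sigma_i,\quad w_i,\quad0,\quad\sigma_i,\quad1-w_i .$$
After the last step, append $\gamma\,0^{D-1}\gamma\,0^D$, where $\gamma=0$ if the machine has accepted and $\gamma=1$ otherwise. A run of $\nu$ steps gives a word $\beta$ of length $n=6\nu+2D+1$.

**Lemma 5.** *The word $\beta$ is clean if and only if the run is valid and accepting.*

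*Proof:* If $\gamma=1$, the suffix makes $\beta$ unclean. If $\gamma=0$, the suffix contains no ones.

A shift by $D$ moves positions $2,3,5,6$ of step $i$ to positions $1,2,4,5$ of step $i+m$. Positions 1 and 4 hold zeros. So the only pairs that can equal $(1,1)$ are $(w_i,1-\sigma_{i+m})$ and $(1-w_i,\sigma_{i+m})$. One of them does exactly when $\sigma_{i+m}\ne w_i$. ∎

A channel with few states can therefore guess the contents of a long tape and leave the queue to check the guesses. This is the idea behind part (b) of the next theorem, which is proved in Appendix D.

**Theorem 2.** *Assume GMDS and $N=2K$.*

*(a) If $\Delta\le\alpha+1$, then on every packet erasure pattern the SRLSC decodes in time every packet that the NRLSC decodes in time.*

*(b) Let $\Delta=\alpha+2$. The input is $\alpha$ in unary and a hidden Markov PEC with rational probabilities and average erasure rate below $1/2$. Deciding whether $p_e^{sys}>p_e^{ns}$ is PSPACE-complete. So is deciding whether $p_e^{sys}$ exceeds a given rational number. In contrast, $p_e^{ns}$ is computable in polynomial time.*

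**Remark 2.** Example 1 shows that the range in (a) cannot be enlarged for $\alpha\ge2$. Part (b) concerns exact comparison. The gap in the reduction can be doubly exponentially small, so it does not rule out efficient approximation.

### C. A Fixed Number of Hidden States

The channels in Theorem 2 grow with the input. Running a binary counter on the ring removes this dependence.

**Theorem 3.** *There is a family of hidden Markov PECs, with a fixed state diagram and transition probabilities affine in six parameters, that has the following property. Under GMDS, with $N=2K$, $\alpha\equiv22\pmod{24}$ and $\Delta=\alpha+2$, the degree of $p_e^{sys}$ is $\Omega(2^{\alpha/24}/\alpha^4)$. The same bound holds for the size of every matrix formula for it.*

The proof is in Appendix E.

## V. Worked Examples

Let $K=1$, $N=2$, $\alpha=2$ and $\Delta=0$. Then $p_e^{sys}=u+b(1-\pi(\emptyset))$. Solving the four-state chain gives
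$$\pi(\emptyset)=\frac{(1-u-b)\big(1-b-(u+b)(a+u)\big)}{(1-u-b)\big(1-b+u-b(a+u)\big)+u^2}.$$
The denominator has degree $3=2^2-1$. At $u=0$ it equals $(1-b-ab)(1-b)=\chi_1\chi_2$. On the PEC line $a=b=0$ it equals 1, which illustrates Remark 1.

For $\alpha=3$,
$$\chi_1=1-b(1+a+a^2),\qquad\chi_2=1-b-ab^2,\qquad\chi_3=1-b,$$
and the degrees add up to 7. For $k=2$, the parametrization of Appendix B becomes $a=(1-z)/z^2$ and $b=z/(z-1)$, where $z$ is the root not selected. Substitution confirms that $\chi_2=0$.

For $\alpha=31$, Theorem 1 gives pole degree $2{,}147{,}483{,}647$ for the SRLSC and at most 31 for the NRLSC.

## VI. Conclusion

The compact formulas for large-field NRLSCs do not extend to SRLSCs in the same generality. In the general memoryless SEC, formula size is exponential in the memory. For $K=1$, $N=2$ and prime $\alpha$, the pole degree is as large as the $2^\alpha$-state queue permits. In hidden Markov PECs at rate $1/2$, SRLSCs are never worse up to $\Delta=\alpha+1$, and the comparison is PSPACE-complete one slot later. Whether the i.i.d. PEC or the Gilbert–Elliott PEC admits a formula of polynomial size remains open.

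## Appendix A: Proof of Proposition 2

Run the queue up to slot $T$, and write $t(\xi)$ for the slot of an erased symbol $\xi$. Call $\xi$ *bad* if there is an unserved erased symbol $\omega$ with $t(\omega)\ge t(\xi)$ and no clear slot in $[t(\xi),t(\omega)-1]$. We call $\omega$ a *witness*. The other erased symbols are *good*. No slot is clear while $\omega$ waits, so
$$\text{no slot in }[t(\xi),\min\{t(\omega)+\alpha,T\}]\text{ is clear.} \tag{4}$$

A symbol $\xi$ is bad exactly when it violates the condition of the proposition. Indeed, by (4), either $[t(\xi),T]$ has no clear slot, or $\omega$ is dropped in $[t(\xi)+\alpha,\tau]$. Conversely, in the first of these cases the youngest erased symbol is a witness, and in the second the dropped symbol is one.

*Step 1: a received parity that involves a bad symbol serves a bad symbol.* Suppose a parity in slot $s\le T$ involves a bad $\xi$ with witness $\omega$. Then $s\in[t(\xi),t(\xi)+\alpha]$, so $s$ is not clear by (4). Hence the parity serves some symbol $\xi'$.

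Either $s<t(\omega)$ or $\omega$ is waiting in slot $s$. In both cases $t(\xi')\le t(\omega)$. No slot in $[t(\xi'),s-1]$ is clear, because $\xi'$ is waiting. Together with (4), this makes $\omega$ a witness for $\xi'$.

*Step 2: good symbols are determined.* Every good symbol is served, since an unserved symbol is its own witness. By Step 1, the parities that serve good symbols involve no bad symbol. They form a square system in the good symbols, and the service rule is a perfect matching of it. By GMDS the system is invertible.

*Step 3: bad symbols are not determined.* Let $\xi_0$ be bad. List the erased symbols $\xi_0,\xi_1,\dots,\xi_j$ in queue order, stopping at the first unserved one. No slot in $[t(\xi_0),t(\xi_j)-1]$ is clear, so all of them are bad.

For $i<j$, let $\xi_i$ be served in slot $s$. Then $s\le t(\xi_{i+1})+\alpha$. Also $s\ge t(\xi_{i+1})$, since otherwise $s$ would be clear. So the parity that serves $\xi_i$ involves $\xi_{i+1}$, and we reassign it to $\xi_{i+1}$.

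All parities that serve bad symbols are now matched to distinct bad symbols other than $\xi_0$. Set $\xi_0=1$. By GMDS we can choose the matched symbols so that these parities vanish, with every other source symbol zero. By Step 1 all received symbols then vanish. This input cannot be distinguished from the zero input, so $\xi_0$ is not determined. ∎

## Appendix B: Proof of Lemma 2

The polynomials $\chi_1=1-b(1+a+\dots+a^{\alpha-1})$ and $\chi_\alpha=1-b$ have the stated properties. Let $2\le k<\alpha$ with $\gcd(k-1,\alpha)=1$, and put $n=\binom\alpha k$.

We have $\chi_k(0,0)=1$ and $\deg\chi_k\le n$. So it suffices to find an irreducible curve of degree at least $n$ on which $\chi_k$ vanishes.

*Step 1: points with $\chi_k=0$.* Let $c\ne0$, and let $z_1,\dots,z_k$ be distinct roots of
$$z^\alpha=c\,(z-1)^{k-1}. \tag{5}$$
Put $y_j=z_j-1$, $Z=\prod_j z_j$, $Y=\prod_j y_j$, and
$$a=1/Z,\qquad b=(-1)^k\,cY/Z. \tag{6}$$
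We use the Bethe determinant of the exclusion process (compare [8, Eq. (2)]) and subtract a boundary term:
$$\Psi(x)=\det\big[y_j^{\,k-i}z_j^{\,x_i}\big]_{i,j\in[k]},\qquad f(x)=\Psi(x)-\Psi(x',\alpha).$$
The function $f$ vanishes when $x_k=\alpha$, which matches the convention in (2).

Since $\Psi(x+1)=Z\Psi(x)$, we have
$$f(x)-af(x+1)=\Psi(x',\alpha-1)-\Psi(x',\alpha)=-\Lambda .$$
Here $\Lambda$ is the determinant with rows $(y_j^{k-i}z_j^{x_i})_j$ for $i<k$ and last row $(y_jz_j^{\alpha-1})_j$.

If an argument of $\Psi$ starts with 0 and ends with $\alpha$, the first and last rows are proportional by (5). Hence $f(0,x'+1)=\Psi(0,x'+1)$.

Extract the factor $z_j/y_j$ from column $j$ of this determinant. The first row becomes $y_j^k/z_j=y_jz_j^{\alpha-1}/c$. Moving it to the bottom gives
$$f(0,x'+1)=(-1)^{k-1}\frac{Z}{cY}\,\Lambda=-\Lambda/b .$$
Thus $T_kf=f$. By Vandermonde's formula,
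$$f(0,1,\dots,k-1)=\pm\prod_{i<j}(z_i-z_j)\ne0.$$
Therefore $\chi_k(a,b)=0$.

*Step 2: these points lie on one irreducible curve.* This is the connectivity phenomenon of [8, Section 3], and we include the argument.

The map $z\mapsto c=z^\alpha/(z-1)^{k-1}$ has degree $\alpha$ and three branch values. The monodromy around $0$ is an $\alpha$-cycle, which we label $i\mapsto i+1$. Around $\infty$ it has two cycles, of lengths $k-1$ and $\alpha-k+1$. The simple critical point $z=\alpha/(\alpha-k+1)$ gives a transposition.

The product of the three permutations is the identity, so the transposition has the form $(i,\,i+k-1)$. Because $\gcd(k-1,\alpha)=1$, its conjugates by powers of the cycle connect all labels. The monodromy group is therefore the full symmetric group.

It follows that the pairs ($c$, a $k$-subset of the roots) form a connected $n$-sheeted cover of the $c$-sphere. Let $\mathcal R$ be its compact Riemann surface. The functions (6) are meromorphic on $\mathcal R$ and map it onto an irreducible curve $\Gamma$, on which $\chi_k=0$.

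*Step 3: zeros and poles.* Over $c\notin\{0,\infty\}$, both $a$ and $b$ are finite and nonzero. As $c\to0$, every root has order $|c|^{1/\alpha}$. So on each sheet
$$|a|\asymp|c|^{-k/\alpha},\qquad|b|\asymp|c|^{1-k/\alpha}.$$

As $c\to\infty$, there are $k-1$ roots with $|z-1|\asymp|c|^{-1/(k-1)}$. The other $\alpha-k+1$ roots are large, with $|z|\asymp|c|^{1/(\alpha-k+1)}$. Each sheet selects some number $j\ge1$ of large roots, and on that sheet
$$|a|\asymp|c|^{-j/(\alpha-k+1)},\qquad|b|\asymp|c|^{(j-1)/(k-1)}. \tag{7}$$

Counted with multiplicity, $a$ has $nk/\alpha$ poles, all over $0$. The function $b$ has $n(1-k/\alpha)$ zeros. It therefore has as many poles, all over $\infty$. So $a+b$ has exactly $n$ poles, and it takes a generic value at $n$ distinct points of $\mathcal R$.

*Step 4: the map $\mathcal R\to\Gamma$ is generically one-to-one.* The $\alpha-k+1$ sheets with $j=1$ are permuted cyclically around $\infty$. They meet in a single point $P$ of ramification index $\alpha-k+1$.

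By (7), $a$ has a simple zero at $P$ and $b(P)$ is finite, while every other zero of $a$ is a pole of $b$. So $P$ is the only preimage of $(0,b(P))$, and it has multiplicity one. The map from $\mathcal R$ to the normalization of $\Gamma$ thus has degree one.

A generic line $a+b=\text{const}$ therefore meets $\Gamma$ in $n$ distinct points, and $\deg\Gamma\ge n$. ∎

## Appendix C: Proof of Lemma 3

Expand $p_e^{sys}=\sum_n g_n(a,b)u^n$. Each $g_n$ is a polynomial divided by a power of $G(0,a,b)$. So $G(0,a,b)$ vanishes at every point near which $g_d$ is unbounded, and we look for such points.

Write $v=1-a-b$. The formulas in Step 1 are identities between rational functions, so they remain valid when $v<0$.

*Step 1: the coefficient $g_d$.* Write the transition matrix as $P_0+uP_1$. Under $P_0$ the empty state is absorbing. Level $k$ leads either to level $k$, through $T_k$, or to level $k-1$, through a block $E_k$. The only part of $P_1$ that raises the level is the zero-one matrix $U$ of the letter $\mathsf U$, and it raises the level by one. Put $R_k=(\mathbf I-T_k)^{-1}$.

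Expand $\pi=\sum_n\pi_nu^n$ and $\varphi=\sum_n\varphi_nu^n$. Then $\pi_0=\delta_\emptyset$, and for $n\ge1$,
$$\pi_n(\mathbf I-P_0)=\pi_{n-1}P_1,\qquad\pi_n\vec{\mathbf 1}=0 .$$
By induction, for $n\le\alpha$, the vector $\pi_n$ is supported on levels at most $n$ and is regular wherever $\chi_1\cdots\chi_n\ne0$. Its part on level $n$ is
$$\mu_n=\mu_{n-1}UR_n,\qquad\mu_0=\delta_\emptyset .$$

Without the letter $\mathsf U$, nothing is lost from an empty queue, so $\varphi_0(\emptyset)=0$. Define a column $h$ level by level:
$$h_0=0,\qquad h_k=R_k(\varphi_0+E_kh_{k-1}),$$
where $\varphi_0$ is restricted to level $k$. Then $(\mathbf I-P_0)h=\varphi_0$, so $\pi_d\varphi_0=\pi_{d-1}P_1h$. Since $g_d=\sum_{j\le d}\pi_{d-j}\varphi_j$, we obtain
$$g_d=\mu_{d-1}UR_d(\varphi_0+E_dh_{d-1})+\rho, \tag{8}$$
where $\rho$ is regular wherever $\chi_1\cdots\chi_{d-1}\ne0$.

*Step 2: the spectrum near $(a,b)=(0,1)$.* At this point $T_k$ is deterministic. It takes every state to the fixed state $x^*_k=(0,\dots,k-1)$ within $k$ steps. So 1 is a simple eigenvalue, and all other eigenvalues are zero.

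Nearby, $T_k$ has an analytic simple eigenvalue $\lambda_k$ with left and right eigenvectors $\ell_k$ and $r_k$. Normalize them by $\ell_k\vec{\mathbf 1}=\ell_kr_k=1$. As $(a,b)\to(0,1)$,
$$\ell_k\to\delta_{x_k^*},\qquad r_k\to\vec{\mathbf 1},\qquad R_k=\frac{r_k\ell_k}{1-\lambda_k}+O(1). \tag{9}$$
Also $E_k\to0$. Moreover $\varphi_0\to1$ on every nonempty state, because a run of letters $\mathsf B$ never clears a nonempty queue.

For $a,b>0$ we have $\ell_k\ge0$ by the Perron–Frobenius theorem. Define
$$\varepsilon_k=a\sum_{x:\,x_k=\alpha-1}\ell_k(x).$$
Level $k$ is left through $\mathsf V$, or through $\mathsf A$ when $x_k=\alpha-1$. The rows of $P_0$ sum to one, so
$$1-\lambda_k=\ell_kE_k\vec{\mathbf 1}=v+\varepsilon_k,\qquad\|\ell_kE_k\|_1\le|v|+\varepsilon_k. \tag{10}$$

To estimate $\varepsilon_k$, use $\ell_k=\lambda_k^{-\alpha}\ell_kT_k^\alpha$. A path of $\alpha$ steps in level $k$ that ends with $x_k=\alpha-1$ contains exactly $k$ letters $\mathsf B$. The word $\mathsf B^k\mathsf A^{\alpha-k}$ is such a path from $x_k^*$. Hence
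$$\varepsilon_k=\Theta(a^{\alpha-k+1}). \tag{11}$$

*Step 3: the residue is nonzero.* We have $\lambda_d(0,b)=b$. The implicit function theorem gives a curve $b=b(a)$, with $b(0)=1$, on which $\lambda_d=1$ and thus $\chi_d=0$. Let $a\downarrow0$ along this curve.

By (10), $v=-\varepsilon_d\ne0$. By (10) and (11), $1-\lambda_k=v(1+o(1))$ for $k<d$. In particular, $\chi_k\ne0$ for $k<d$ and small $a$.

We claim that for $k<d$,
$$v^k\mu_k\to\delta_{x_k^*},\qquad vh_k\to k\vec{\mathbf 1}. \tag{12}$$
Both statements hold for $k=0$. The first follows inductively from (9), because $U$ maps $x^*_{k-1}$ to $x^*_k$.

For the second, (10) shows that the row $\ell_kE_k/v$ is bounded and that its sum tends to 1. So $\ell_kE_kh_{k-1}\to k-1$, and $\ell_k(\varphi_0+E_kh_{k-1})\to k$. The $O(1)$ term of (9) contributes $O(|v|+\|E_k\|\,\|vh_{k-1}\|)=o(1)$ to $vh_k$. This proves (12).

At level $d$, the row $\ell_dE_d/v$ is again bounded, but its sum is exactly zero. By (12), $\ell_dE_dh_{d-1}\to0$. The coefficient of $(1-\lambda_d)^{-1}$ in (8) is therefore
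$$(\mu_{d-1}Ur_d)\cdot\ell_d(\varphi_0+E_dh_{d-1})=v^{1-d}(1+o(1)).$$
This is nonzero for all small $a>0$. For each such $a$, the function $g_d$ is unbounded near $(a,b(a))$. ∎

## Appendix D: Proof of Theorem 2

### A. Part (a)

Let $\hat Q(t)$ and $Q(t)$ be the queue lengths, in packets, after steps 2 and 3. Then $\hat Q(t)=(Q(t-1)\pm1)^+$, with the plus sign on an erasure, and $Q(t)\le\min\{\hat Q(t),\alpha\}$. By induction, $K\hat Q\le\hat J$ and $KQ\le J$.

Suppose that the NRLSC decodes $\mathbf s(t)$ in time and the SRLSC does not. Then slot $t$ is erased. The debt first vanishes, from $t$ on, in a slot $\tau'\le t+\alpha+1$. That slot is clear, so the first clear slot $\tau\ge t$ is at most $\tau'$.

By Proposition 2 there is a drop in $[t+\alpha,\tau]$. A clear slot has no drop. So the drop is in slot $t+\alpha$, and $\tau=\tau'=t+\alpha+1$.

Slot $t+\alpha$ is erased, since otherwise it would have served $\mathbf s(t)$. Hence $\hat Q(t+\alpha)\ge2$. This slot does not overflow, by Proposition 1, so $J(t+\alpha)\ge2K$. Then $J(\tau')>0$, a contradiction.

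### B. Hardness

Acceptance by a ring machine on some valid run, with $m$ in unary, is PSPACE-hard. To see this, take a deterministic Turing machine that uses $m$ binary cells, together with its input. The control stores the machine state, the head position and the step number modulo $m$. In the first $m$ steps it writes the initial tape. After that it copies the bit it reads, except at the head position, where it performs one move. The control has polynomial size.

Given a ring machine, set $D=6m-1$, $\alpha=2D$ and $\kappa=(3D+25)/2$. The channel concatenates independent episodes of three kinds.

1. With probability $1/(\kappa+2)$, it runs the machine on independent fair bits $\sigma_i$, stops with probability $1/2$ after each step, and emits $e(\beta)$.
2. With probability $\kappa/(\kappa+2)$, it emits the pattern of Example 1.
3. With probability $1/(\kappa+2)$, it emits a single 0.

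The first kind is generated slot by slot from the control state, the current guess and a counter. So the channel has polynomially many states, and we keep only the reachable ones. Episodes end almost surely, so the chain is irreducible. The first two kinds have equally many zeros and ones. The third kind makes the chain aperiodic and brings the erasure rate below $1/2$.

By Lemma 4, in an episode of the first kind the SRLSC loss minus the NRLSC loss is $(D+1)/2-n$, plus one if $\beta$ is clean. The mean number of steps is 2, so $\mathbb E\{n\}=2D+13$. The mean difference is therefore $-\kappa+\Pr(\beta\text{ clean})$.

The differences for the other two kinds are 1 and 0. The renewal-reward theorem gives
$$p_e^{sys}-p_e^{ns}=\frac{\Pr(\beta\text{ clean})}{(\kappa+2)\,\mathbb E\{\text{episode length}\}}.$$
By Lemma 5, this is positive exactly when some valid run accepts.

### C. Upper bounds

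Let the channel have $L$ states. The queue length and $J/K$ are both dominated by a $\pm1$ walk reflected at zero, and this walk has negative drift. So copies of either process driven by the same channel path eventually coincide. The joint chains of the channel state with the debt, and with the queue, therefore have unique stationary laws.

The first chain has $L(\alpha+1)$ states. The loss probability from each state follows from Proposition 1 by dynamic programming over $\Delta+1$ slots. Hence $p_e^{ns}$ is computable in polynomial time. Taking it as the threshold reduces the comparison problem to the threshold problem.

The second chain has $L2^\alpha$ states, and (1) holds for it. Each entry of $\varphi$ is computable in polynomial space by summing over $2^{\Delta+1}$ erasure words. For a rational threshold $\theta$, Cramer's rule writes
$$p_e^{sys}-\theta=\pi(\varphi-\theta\vec{\mathbf 1})$$
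as a ratio of two determinants. After clearing denominators, these are determinants of integer matrices of exponential dimension, with entries computable in polynomial space.

Integer determinants are in logspace-uniform NC [11], and hence are computable in space polylogarithmic in the size of the matrix [12]. Both signs can thus be found in polynomial space. So both decision problems are in PSPACE, and by Part B both are complete. ∎

## Appendix E: Proof of Theorem 3

*The machine.* Write $\alpha=24h-2$, $m=2h$ and $D=6m-1$, with $h\ge2$. Group the tape bits into pairs (marker, digit).

In an initial phase, the machine ignores what it reads and writes $(1,0)$ followed by copies of $(0,0)$. After that it copies the markers and increments the digits as a binary counter, starting a new increment at each marker 1. It accepts when a carry reaches a marker 1.

Apart from the length of the initial phase, this control does not depend on $m$. If the initial phase has $m$ steps, a valid run first accepts after $T>2^h$ further steps.

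*The channel.* An idle state delivers its packet and starts an episode with probability $\eta$. The episode runs the machine on fair bits and emits $e(\beta)$ without the final $0^D$. The channel then returns to the idle state.

Four lengths in this description depend on $m$: the opening run $1^D$, the number of pairs $(0,0)$, and the two runs of zeros in the suffix of $\beta$. Replace them by independent geometric variables, where the $i$-th takes the value $j\ge1$ with probability $(1-\theta_i)\theta_i^{j-1}$. Let the number of steps after the initial phase be geometric in the same way, with parameter $z$. The state diagram is now fixed, with parameters $\eta,\theta_1,\dots,\theta_4,z$.

*Extracting coefficients.* At $\eta=0$, the joint chain of channel and queue is absorbed in the idle state with an empty queue. So $p_e^{sys}$ is analytic there. As in Step 1 of Appendix C, the first-order term of the stationary law on the other states is their expected occupation before absorption. The coefficient of $\eta$ in $p_e^{sys}$ is therefore the expected loss in one episode followed only by receptions.

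Divide this coefficient by $\prod_i(1-\theta_i)$. The result is a convergent power series in the $\theta_i$, and its coefficients are the expected losses given the four lengths. Take the coefficient that selects the lengths belonging to $m$.

If a rational function of degree $s$ is regular along $\theta_i=0$, its $j$-th Taylor coefficient in $\theta_i$ has degree at most $(j+1)s$. Each of the four orders is $O(\alpha)$. So the extracted function $\psi(z)$ has degree $O(\alpha^4(1+\deg p_e^{sys}))$.

*The degree of $\psi$.* A run with $j$ steps after the initial phase is valid with probability $2^{-j}$. Lemmas 4 and 5 give
$$\psi(z)=\text{const}+\frac6{1-z}+\sum_{j\ge T}(1-z)z^{j-1}2^{-j}
=\text{const}+\frac6{1-z}+\frac{1-z}{2-z}\Big(\frac z2\Big)^{T-1}.$$
This grows like $|z|^{T-1}$ at infinity, so $\deg\psi\ge T-1\ge2^h$. Hence $\deg p_e^{sys}=\Omega(2^{\alpha/24}/\alpha^4)$. Lemma 1 gives the bound on formula size. ∎
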